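# How Fast Can Representative Actions Adapt? Sharp Downstream Regret for Bandit Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Kozdoba and Mannor shrink a large action space by collecting the optimal actions of random bandit instances. On a new instance, they play the collected actions as unrelated arms. We determine the smallest worst-case Bayesian regret of such a two-stage method over $T$ rounds. Up to logarithms, it is $T^{d/(d+1)}$ for centered Gaussian families of intrinsic dimension $d\ge2$, and $T^{(n-1)/(n+1)}$ for centered Gaussian families in $\mathbb R^n$, $n\ge4$. For linear families in $\mathbb R^n$, $n\ge 3$, with an arbitrary bounded prior, it rises to $T^{n/(n+2)}$, and the extremal example is a cone.

The lower bounds cover every choice of subset and every downstream policy that sees only arm labels, even when the family is known. They are matched by the original sampling rule followed by an elimination policy. All three rates are polynomially smaller than any bound obtained by adding the subset's approximation error to the minimax regret of a finite-armed bandit.

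## 1. Introduction

A decision-maker who has solved many related problems can keep their solutions and try only those on the next problem. This needs no model of how the options are related. But a short list may lack a good option, and a long list takes time to search. This leads to the question studied here: how much reward must be lost when both the list and the search are as good as possible?

### 1.1 The Downstream Regret Problem

We use the model of Zhou, Kozdoba and Mannor (2025), cited below as ZKM. A *family* consists of a compact action space $\mathcal A_{\rm full}$ in the unit ball of $\mathbb R^n$ and a prior $\mathcal P$ on instances $\theta\in\mathbb R^n$. Action $a$ has mean reward $\mu_a(\theta)=\langle a,\theta\rangle$. Fix a measurable maximizer $a^*(\theta)$, and define the *gap*
$$\Delta_\theta(a):=\langle a^*(\theta)-a,\theta\rangle .$$
The law $q$ of $a^*(\theta)$ is the *importance measure*. The Epsilon Net Algorithm of ZKM returns $K$ independent draws from $q$.

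A fresh instance $\theta\sim\mathcal P$ is then played for $T$ rounds. In round $t$ the policy pulls a selected action $A_t$ and observes $\mu_{A_t}(\theta)$ plus independent $\mathcal N(0,1)$ noise. Its Bayesian regret against the full action space is
$$\mathrm{BR}_T:=\mathbb E\sum_{t=1}^T\Delta_\theta(A_t).$$

### 1.2 The Capped Elimination Algorithm

Algorithm 1 keeps the sampling step of ZKM and changes the downstream policy. It eliminates arms in stages, and it caps the number of survivors even when they are statistically tied.

> **Algorithm 1: Capped Elimination**
>
> **Input:** horizon $T$ and budget $B\in[\sqrt T,T]$.
>
> 1. Set $J=\lceil\log_2(T/B)\rceil$, $\epsilon_j=2^{-j}$, $m_j=\lceil B\epsilon_j\rceil$ and $t_j=\lceil96\,\epsilon_j^{-2}\log T\rceil$.
> 2. Sample and solve $m_0$ instances. List their optimal actions as $a_1,\dots,a_{m_0}$, keeping repetitions. Let $I_0=\{1,\dots,m_0\}$.
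> 3. For $j=0,\dots,J$:
>    - Pull each entry $i\in I_j$ exactly $t_j$ times. Let $\hat\mu_i$ be the average of these pulls, and let $\ell_j$ maximize it.
>    - Say that $i\in I_j$ *passes* if $\hat\mu_i\ge\hat\mu_{\ell_j}-\epsilon_j$.
>    - Let $I_{j+1}$ consist of $\ell_j$ and the $m_{j+1}$ smallest passing indices, or all of them if there are fewer.
> 4. Play entry $\ell_J$ thereafter. The run ends as soon as $T$ pulls have been made.

### 1.3 Motivations

For a finite subset $S$, write $R_S(\theta):=\min_{s\in S}\Delta_\theta(s)$. ZKM justify subset selection by the following bound for Thompson Sampling on $S$:
$$\mathrm{BR}_T\le C\sqrt{|S|\,T\log T}+T\,\mathbb E R_S. \tag{1}$$
When covering numbers grow as $\epsilon^{-d}$, their analysis takes $K\asymp\epsilon^{-d-2}$ samples to reach accuracy about $\epsilon$. The exponent of $T$ in (1) is then $(d+3)/(d+4)$.

A sharper estimate of $\mathbb E R_S$ lowers this exponent, but (1) has a limit of its own. Its first term is tight when all arms are nearly tied, whereas its second term is largest when the arms are spread out. The true rate depends on how far these two difficulties can coexist in one family.

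### 1.4 Contributions

- **Sharp Exponents.** We prove upper and lower bounds that match up to logarithms for three classes (Theorems 5, 6 and 8).

| Class of families | Bound (1) cannot beat | Optimal exponent |
|---|---|---|
| Gaussian, intrinsic dimension $d\ge2$, any ambient dimension | $\frac{d+1}{d+2}$ | $\frac d{d+1}$ |
| Gaussian in $\mathbb R^n$, $n\ge4$ | $\frac{n+1}{n+3}$ | $\frac{n-1}{n+1}$ |
| Any prior on the unit ball of $\mathbb R^n$, $n\ge3$ | $\frac{n+1}{n+3}$ | $\frac n{n+2}$ |

- **Optimality of Sampling.** Choosing the subset with full knowledge of the family gives no better worst-case exponent than sampling optimal actions.

- **An Extremal Example.** A single cone-shaped family forces regret $T^{n/(n+2)}$ on every scheme. A packing inequality (Lemma 3) shows that no family in the third class has a larger exponent. For $n\ge4$, dropping the Gaussian assumption therefore has a polynomial cost downstream.

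## 2. Related Work

**Representative Action Selection** was introduced by ZKM and extended to Markov decision processes by Zhou and Mannor (2025). Both papers bound the approximation error and connect it to online bandit regret through (1). Neither proves a lower bound on downstream regret.

**Infinite-Armed Bandits** draw arms from a reservoir (Berry et al., 1997). If the fraction of $r$-optimal arms is of order $r^\beta$ from both sides, with $\beta\ge1$, the optimal exponent is $\beta/(\beta+1)$ (Wang, Audibert and Munos, 2008). Our Gaussian lower bounds adapt their argument that each new arm costs a constant.

A one-sided condition gives much less. Knowing only that a fraction $p\le 1/4$ of the arms is optimal, the minimax regret is about $\sqrt{T/p}$ (Zhu and Nowak, 2020; Ji et al., 2026). Our reservoir depends on $\theta$, can have atoms and plateaus, and obeys no two-sided condition. The main task is to find a substitute that holds for every action space.

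**Linear and Lipschitz Bandits** give the policy the geometry. Known features allow regret $\tilde O(n\sqrt T)$ (Dani, Hayes and Kakade, 2008). A known $d$-dimensional metric gives worst-case exponent $(d+1)/(d+2)$ (Kleinberg, Slivkins and Upfal, 2008).

**Elimination Methods** are classical. Algorithm 1 combines threshold elimination (Even-Dar, Mannor and Mansour, 2006) with a geometrically shrinking pool, as in sequential halving (Karnin, Koren and Somekh, 2013).

**Polytope Approximation** supplies the exponent $(n-1)/2$. Lemma 3(i) is the argument of Dudley (1974) and Bronshtein and Ivanov (1975), applied in a maximum-volume basis. Arya, da Fonseca and Mount (2023) refine those bounds for bodies of small surface area. Lemma 3(ii) refines them for supporting hyperplanes that pass near a common point.

**Near-Maximizers of Gaussian Processes** lie close to the maximizer. Block et al. (2024) give a tail bound, and Ota (2026) gives a sharp second-moment bound. Up to a constant, our Lemma 12 follows from Ota's theorem. We include a short direct proof.

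## 3. Problem Setup and the Conditional Gap

Constants $c,C$, and those in $O(\cdot)$, depend only on the parameters of the class. We take $T$ larger than such a constant. We write $X\lesssim Y$ for $X\le C(\log T)^CY$.

### 3.1 Families and Schemes

**Definition 1.** We consider three classes of families.

- $\mathcal G(d,L)$: the prior is $\mathcal N(0,I)$ and $n$ is arbitrary. For all $0<r\le R$, each subset of $\mathcal A_{\rm full}$ of diameter at most $R$ splits into at most $L(R/r)^d$ sets of diameter at most $r$.
- $\mathcal G_n$: the prior is $\mathcal N(0,I)$ on $\mathbb R^n$.
- $\mathcal L_n$: the prior is any distribution on the unit ball of $\mathbb R^n$.

Let $\omega(\theta):=\max_a\Delta_\theta(a)$. In each class $\mathbb E\omega^2=O(1)$. For the first class this follows from Dudley's entropy bound and Gaussian concentration. For the others, $\omega\le2\|\theta\|$.

**Definition 2.** A *scheme* is of one of two kinds.

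- In a *list scheme*, the policy receives any finite number of independent draws from $q$. It addresses them by position and sees which positions coincide.
- In a *subset scheme*, any rule chooses a finite set $S\subseteq\mathcal A_{\rm full}$, independently of the new instance. The policy may know $S$, but its arms are labelled by a hidden, uniformly random permutation.

Rules and policies may be randomized, and may depend on $T$ and on the family.

Algorithm 1 is a list scheme. Running a symmetric multi-armed policy on any selected subset, as ZKM do, is a subset scheme.

### 3.2 The Conditional Gap

Let $F_\theta(r):=q\{a:\Delta_\theta(a)\le r\}$. For $r>0$ this is positive on the support of $\mathcal P$, since $\Delta_\theta(a^*(\theta'))\le2\|\theta-\theta'\|$.

Take an infinite list of independent draws from $q$. For $\epsilon\in(0,\infty]$, let $Z(\epsilon,m)$ be the smallest gap among the first $m$ entries whose gap is at most $\epsilon$. Then $Z(\epsilon,m)\le\epsilon$, and
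$$\Pr[Z(\epsilon,m)>r\mid\theta]=\Big(1-\frac{F_\theta(r)}{F_\theta(\epsilon)}\Big)^m\qquad(r<\epsilon). \tag{2}$$
The *conditional gap* is $G(\epsilon,m):=\mathbb EZ(\epsilon,m)$. It is nondecreasing in $\epsilon$. The quantity bounded by ZKM is $G(\infty,K)$. Downstream regret involves all scales.

**Lemma 1.** In each of the three classes, Algorithm 1 satisfies
$$\mathrm{BR}_T\lesssim B+T\Big(G(\infty,m_0)+\sum_{j=1}^JG(4\epsilon_j,m_j)\Big).$$

Call two instances *$r$-close* if
$$\Delta_\theta(a^*(\theta'))+\Delta_{\theta'}(a^*(\theta))=\langle a^*(\theta)-a^*(\theta'),\theta-\theta'\rangle\le r.$$
Let $\alpha_r(U)$ be the largest size of a subset of $U$ in which no two instances are $r$-close. The next lemma is a weighted Caro–Wei inequality; Mannor and Shamir (2011) use the finite version in bandits.

**Lemma 2.** For every measurable $U$, we have $\int_U F_\theta(r)^{-1}\,d\mathcal P(\theta)\le\alpha_r(U)$.

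Both lemmas are proved in Appendix A.

## 4. Regret Analysis

We first bound the conditional gap, then deduce the regret of Algorithm 1, and finally give the lower bounds. Each proof sketch is completed in the appendix.

### 4.1 Conditional Gap Bounds

The following lemma counts instances that need different actions at accuracy $r$. Part (ii) treats instances that all share one action at the coarser accuracy $\epsilon$.

**Lemma 3 (Packing).** Let $n\ge2$ and $0<r\le D$. For $i\le M$ let $b_i,\theta_i\in\mathbb R^n$, and put $\Delta_{ij}=\langle b_i-b_j,\theta_i\rangle$. Suppose that $\Delta_{ij}\ge0$ and $|\langle b_j,\theta_i\rangle|\le D$ for all $i,j$, and that $\Delta_{ij}+\Delta_{ji}>r$ for $i\ne j$.

(i) Then $M\le C_n(D/r)^{(n-1)/2}$.

(ii) If also $0\le\langle b_i,\theta_i\rangle\le\epsilon$ for all $i$, where $r\le\epsilon\le D$, then
$$M\le C_n(\epsilon/D)^{1/2}(D/r)^{(n-1)/2}\log^2(2D/r).$$

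*Proof sketch.* For (i), attach disjoint tubes to the pairs $(b_i,\theta_i)$. For (ii), attach thickened parallelograms instead. These can overlap, but (i) bounds the multiplicity of the overlap. $\square$

**Theorem 4.** Let $1/T\le\epsilon\le\infty$, $\bar\epsilon=\min\{\epsilon,1\}$ and $m\ge1$.

(a) In $\mathcal G(d,L)$ with $d\ge2$,
$$G(\epsilon,m)\lesssim\bar\epsilon^{1/2}m^{-1/d}+1/T.$$

(b) In $\mathcal G_n$ with $n\ge3$, for every $\gamma\in[\frac2n,\frac2{n-1}]$,
$$G(\epsilon,m)\lesssim\bar\epsilon^{\,2-\gamma n/2}m^{-\gamma}+1/T.$$

(c) In $\mathcal L_n$ with $n\ge3$,
$$G(\epsilon,m)\lesssim\bar\epsilon^{1/(n-1)}m^{-2/(n-1)}+1/T.$$

*Proof sketch.* For (c), Lemmas 2 and 3 bound the mean of $F_\theta(\epsilon)/F_\theta(r)$. For Gaussian priors, we compare $a^*(\theta)$ with the best action of a random reference set. When that action is near-optimal, it is unlikely to be far from $a^*(\theta)$. When it is close, few actions are needed to refine it. $\square$

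### 4.2 Regret Bounds for the Algorithm

**Theorem 5.** Algorithm 1 satisfies $\mathrm{BR}_T\lesssim B$ in each of the following cases:

(a) $\mathcal G(d,L)$ with $d\ge2$ and $B=T^{d/(d+1)}$;

(b) $\mathcal G_n$ with $n\ge4$ and $B=T^{(n-1)/(n+1)}$, and $\mathcal G_3$ with $B=T^{5/9}$;

(c) $\mathcal L_n$ with $n\ge3$ and $B=T^{n/(n+2)}$.

*Proof.* Each pair $(\epsilon,m)$ in Lemma 1 has $\bar\epsilon\ge B/T$ and $m\ge B\bar\epsilon/4$. It suffices to check that the main term of Theorem 4 is $O(B/T)$. Up to a constant, that term is bounded as follows.

In (a), it is at most $\bar\epsilon^{1/2-1/d}B^{-1/d}\le B^{-1/d}=B/T$.

In (b), take $\gamma=\min\{\frac2{n-1},\frac4{n+2}\}$. The term is at most $\bar\epsilon^{\,2-\gamma(n+2)/2}B^{-\gamma}\le B^{-\gamma}=B/T$.

In (c), it is at most $(\bar\epsilon B^2)^{-1/(n-1)}\le(T/B^3)^{1/(n-1)}=B/T$. $\square$

### 4.3 Lower Bounds for Every Scheme

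**Theorem 6 (Gaussian families).**

(a) Let $d\ge2$ and $L\ge4(2^{2/d}-1)^{-d/2}$. For each $T$, there is a family in $\mathcal G(d,L)$ on which every scheme has $\mathrm{BR}_T\ge c\,T^{d/(d+1)}/\sqrt{\log T}$.

(b) On the unit sphere of $\mathbb R^n$, $n\ge 3$, with the Gaussian prior, every scheme has $\mathrm{BR}_T\ge c\,T^{(n-1)/(n+1)}$.

*Proof sketch.* Part (a) uses a binary hierarchy of clusters. In both families, an untried arm usually has a constant gap and is rarely near-optimal. The policy must either pay for many new arms or settle for a poor one. $\square$

With other priors, rejecting one arm can cost far more than a constant.

**Example 7 (A cone).** Let $n\ge3$ and $0<\eta\le1/16$. Write $\mathbb R^n=\mathbb R^{n-1}\times\mathbb R$, and let $u$ range over the unit sphere of $\mathbb R^{n-1}$. The actions form a rim, a slightly blunted tip, and one point just above the base:
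$$x_u=(u,0),\qquad y_u=(2\eta u,-1+6\eta),\qquad z=(0,2\eta).$$
The prior draws $u$ uniformly and chooses each of the following with probability $1/3$:
$$\theta^x_u=\tfrac12(u,-1),\qquad\theta^y_u=\tfrac12(u/2,-1),\qquad\theta^z=\tfrac12(0,1).$$
Their unique optimal actions are $x_u$, $y_u$ and $z$. We will use two sets of gaps.

- Under $\theta^x_u$, the action $x_v$ has gap $\|u-v\|^2/4$. Every tip action has gap in $[2\eta,4\eta]$, and $z$ has gap above $1/2$.
- Under $\theta^z$, every rim action has gap exactly $\eta$. The tip actions have larger gaps.

**Theorem 8 (Arbitrary priors).** For $\eta=c_nT^{-2/(n+2)}$ with $c_n$ small enough, every scheme has $\mathrm{BR}_T\ge c\,T^{n/(n+2)}$ on Example 7.

*Proof sketch.* A subset needs about $\eta^{-(n-2)/2}$ rim actions to serve the instances $\theta^x_u$. Those actions then hide $z$ under $\theta^z$. A list reveals $z$ through repetitions, but it contains many tip actions, which hide the good rim actions under $\theta^x_u$. In both cases there are about $\eta^{-(n-2)/2}$ decoys per good arm, and rejecting each costs about $1/\eta$. $\square$

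**Remark 9 (The Limit of Bound (1)).** On the sphere, estimate (7) in Appendix D gives $\mathbb ER_S\ge r/2$ unless $|S|\ge cr^{-(n-1)/2}$. Taking $r=T^{-2/(n+3)}$, the right side of (1) is at least $cT^{(n+1)/(n+3)}$ for every $S$. The same argument applies with $\theta$ uniform on the sphere, which is a family in $\mathcal L_n$. On the hierarchy of depth $H$ with $2^H\asymp T^{d/(d+2)}$, estimate (8) likewise gives $cT^{(d+1)/(d+2)}/\sqrt{\log T}$. This proves the middle column of the table.

**Remark 10 (Sub-Gaussian Processes).** ZKM also allow any process with
$$\Pr[|\mu_a-\mu_{a'}|\ge x]\le2e^{-x^2/(2\|a-a'\|^2)}.$$
Every random 1-Lipschitz reward function satisfies this condition. That includes Example 7 and the randomly placed bump behind the Lipschitz lower bound $T^{(d+1)/(d+2)}$. So neither Gaussian exponent in the table extends to their sub-Gaussian model.

## 5. Conclusions and Future Work

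Sampled optimal actions attain the best downstream exponent available to any scheme in the three classes. Bound (1) cannot reach that exponent, whatever subset is used. To do better in the worst case, the policy must be told something about how its arms are related.

Some cases remain open. For $\mathcal G_3$ we only place the exponent in $[1/2,5/9]$, and we do not determine it for intrinsic dimension below 2. Algorithm 1 also needs the dimension in order to set $B$.

---

# Appendix

**Summary:** Appendices A–C prove the upper bounds, and Appendices D–E prove the lower bounds. We use four standard facts, with $\theta$ standard Gaussian in the first two.

- *Dudley's bound.* $\mathbb E\sup_{a,a'\in V}\langle a-a',\theta\rangle\le C\int_0^{\operatorname{diam}V}\sqrt{\log N(V,x)}\,dx$, where $N(V,x)$ is the covering number.
- *Gaussian concentration.* If $f$ is $\sigma$-Lipschitz, then $\Pr[f(\theta)>\mathbb Ef+x]\le e^{-x^2/(2\sigma^2)}$.
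- *Minkowski–Radon.* If a convex body $P\subset\mathbb R^n$ has centroid $o$, then $o-(z-o)/n\in P$ for all $z\in P$.
- *Divergence bounds.* For densities, $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$. For bandit histories, the KL divergence is the sum over arms of the expected number of pulls under $p$ times the divergence of one pull.

## A. Proofs of Lemmas 1 and 2

### Proof of Lemma 1

Extend the list to an infinite sequence. Let $Z$ be the maximum of $Z(\infty,m_0)$ and the variables $Z(4\epsilon_j,m_j)$, $1\le j\le J$. For the analysis, complete all stages, even past time $T$.

**Step 1: Accurate estimates.** Given $\theta$ and the list, a stage-$j$ estimate errs by more than $\epsilon_j/4$ with probability at most $2T^{-3}$. There are at most $(J+1)T$ estimates, and regret never exceeds $T\omega$. Such errors therefore contribute $O(1)$ to $\mathrm{BR}_T$. Assume from now on that none occurs.

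Let $g_j$ be the smallest gap in $I_j$; it is nondecreasing in $j$. The leader $\ell_j$ has gap at most $g_j+\epsilon_j/2$. Every passing entry has gap at most $g_j+3\epsilon_j/2$. Since the leader is retained, $g_J\le g_j+\epsilon_j$ for all $j\le J$.

**Step 2: The cap loses at most $3Z$.** Let $\tau$ be the first index with gap at most $Z$. Since $Z\ge Z(\infty,m_0)$, we have $\tau\in I_0$.

Suppose $j<J$, $\tau\in I_j$ and $Z\le\epsilon_j/2$. Then $\tau$ passes, and every passing entry has gap at most $2\epsilon_j=4\epsilon_{j+1}$. Fewer than $m_{j+1}$ entries before $\tau$ have such a gap, because otherwise $Z(4\epsilon_{j+1},m_{j+1})>Z$. Hence $\tau\in I_{j+1}$.

So either $\tau\in I_J$, or $\tau\in I_j$ for some $j$ with $\epsilon_j<2Z$. In both cases $g_J\le3Z$.

**Step 3: Wrap up.** Stage 0 costs at most $m_0t_0\omega$. A pull in stage $j\ge1$ costs at most $3Z+3\epsilon_j$, and a pull after stage $J$ costs at most $3Z+\epsilon_J$. Since $1/\epsilon_j\le2T/B\le2B$, we have $(m_j+1)t_j\epsilon_j=O(B\log T)$. Also $T\epsilon_J\le B$. The first $T$ pulls thus cost at most
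$$3TZ+O\big((1+\omega)B\log^2T\big).$$
Bound the maximum $Z$ by the sum of its terms and take expectations. $\square$

### Proof of Lemma 2

Draw $\theta_1,\theta_2,\dots$ independently from $\mathcal P$. Keep $\theta_i$ if it lies in $U$ and no earlier draw is $r$-close to it. At most $\alpha_r(U)$ draws are kept.

A draw is $r$-close to a given $\theta$ with probability at most $F_\theta(r)$. Hence $\theta_i$ is kept with probability at least $\int_U(1-F_\theta(r))^{i-1}d\mathcal P$. Sum over $i$. $\square$

## B. Proof of Lemma 3

**Step 1: Normalization.** If all $\theta_i$ vanish, then $M\le1$. Otherwise, choose among the $\theta_i$ a basis of their span with maximal volume. By Cramer's rule, every $\theta_i$ has coordinates in $[-1,1]$ in this basis.

Replace $\theta_i$ by these coordinates, and $b_j$ by its inner products with the basis vectors, padding both with zeros. This preserves every $\langle b_j,\theta_i\rangle$ and gives $\|\theta_i\|\le\sqrt n$ and $\|b_j\|\le D\sqrt n$. Rescale all vectors into the unit ball, which divides $r$ and $\epsilon$ by $nD$. It now suffices to prove both bounds with $D=1$, for vectors in the unit ball.

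We repeatedly use $\|x+y\|^2\ge4\langle x,y\rangle$.

**Step 2: Part (i).** At most one $\theta_i$ is zero. For the others put $u_i=\theta_i/\|\theta_i\|$. For $i\ne j$ and $t,t'\in[1,2]$,
$$\|(b_i+tu_i)-(b_j+t'u_j)\|^2\ge4\Big(\frac{t\Delta_{ij}}{\|\theta_i\|}+\frac{t'\Delta_{ji}}{\|\theta_j\|}\Big)>4r.$$
So the $\sqrt r$-neighbourhoods of the unit segments $b_i+[1,2]u_i$ are disjoint. Each has volume at least $cr^{(n-1)/2}$ and lies in the ball of radius 4. This proves (i).

**Step 3: Grouping by norm.** By separation, at most one index has $\|b_i\|\le r/4$, and at most one has $\|\theta_i\|\le r/4$. Split the remaining indices into $O(\log^2(2/r))$ groups on which
$$\beta/2<\|b_i\|\le\beta,\qquad\tau/2<\|\theta_i\|\le\tau,$$
for dyadic $\beta,\tau\le1$. Within a group, divide $b_i$ by $\beta$ and $\theta_i$ by $\tau$. The parameters become $\epsilon'=\epsilon/(\beta\tau)$ and $r'=r/(\beta\tau)$. We claim that the group has size
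$$M'\le C\max\{1,\ \epsilon'^{1/2}r'^{-(n-1)/2}\}. \tag{3}$$
Both entries of the maximum are at most $\epsilon^{1/2}r^{-(n-1)/2}$, so (3) implies (ii). If $\epsilon'\ge1/8$, then (3) follows from (i) with separation $\min\{r',1\}$. Assume therefore that $\epsilon'<1/8$.

**Step 4: Parallelograms.** Put $h_i=\langle b_i,\theta_i\rangle\in[0,\epsilon']$. The parallelogram
$$\Pi_i=\{\lambda b_i+t\theta_i:\lambda,t\in[1,2]\}$$
has squared area $\|b_i\|^2\|\theta_i\|^2-h_i^2\ge3/64$. Its $\sqrt{\epsilon'}$-neighbourhood $V_i$ thus has volume at least $c\,\epsilon'^{(n-2)/2}$. It lies in the ball of radius 5.

If $V_i$ meets $V_j$, then for some $\lambda,\lambda',t,t'\in[1,2]$,
$$\epsilon'\ge\langle\lambda b_i-\lambda'b_j,\ t\theta_i-t'\theta_j\rangle=(\lambda-\lambda')(th_i-t'h_j)+\lambda't\Delta_{ij}+\lambda t'\Delta_{ji}.$$
The first term on the right is at least $-2\epsilon'$. Hence $\Delta_{ij}+\Delta_{ji}\le3\epsilon'$.

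Now consider all indices whose sets $V_i$ contain a given point, and let $k$ be one of them. For any two such indices $i,j$,
$$|\langle b_j-b_k,\theta_i\rangle|=|\Delta_{ik}-\Delta_{ij}|\le3\epsilon'.$$
Apply (i) to the pairs $(b_i-b_k,\theta_i)$ with $D=3\epsilon'$. It shows that each point lies in at most $C(\epsilon'/r')^{(n-1)/2}$ of the sets $V_i$. Integrating over the ball gives
$$M'\epsilon'^{(n-2)/2}\le C(\epsilon'/r')^{(n-1)/2},$$
which proves (3). $\square$

## C. Proof of Theorem 4

Write $Z=Z(\epsilon,m)$.

### C.1 Arbitrary priors: part (c)

Gaps are at most 2, so we may assume $\epsilon\le2$. Let $1/T\le r<\epsilon$ and $U_s=\{\theta:\|\theta\|\le1,\ \Delta_\theta(s)\le\epsilon\}$. By (2), the inequality $(1-x)^m\le1/(mx)$, Fubini's theorem and Lemma 2,
$$\Pr[Z>r]\le\frac1m\,\mathbb E\frac{F_\theta(\epsilon)}{F_\theta(r)}=\frac1m\int\!\!\int_{U_s}\frac{d\mathcal P(\theta)}{F_\theta(r)}\,dq(s)\le\frac1m\sup_s\alpha_r(U_s).$$

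Take instances $\theta_i\in U_s$, no two of them $r$-close. They satisfy the hypotheses of Lemma 3(ii) with $b_i=a^*(\theta_i)-s$ and $D=2$. Therefore
$$\Pr[Z>r]\lesssim\epsilon^{1/2}r^{-(n-1)/2}/m.$$
A probability does not decrease when raised to the power $2/(n-1)\le1$. Hence
$$\Pr[Z>r]\lesssim\epsilon^{1/(n-1)}m^{-2/(n-1)}/r.$$
Integrate over $[1/T,\epsilon]$. $\square$

### C.2 Two tools for Gaussian priors

**Lemma 11.** Let $\Omega$ be a measurable set of instances with $\alpha_{1/T}(\Omega)\le T^{O(1)}$. For $1/T\le r<\epsilon$,
$$\Pr[Z>r,\ \theta\in\Omega]\lesssim T^{-2}+\sup_S\mathbb E\big[\mathbf 1\{\theta\in\Omega,\ R_S\le\epsilon\}\,e^{-m|S|F_\theta(r)}\big],$$
where $S$ ranges over finite nonempty subsets of $\mathcal A_{\rm full}$.

*Proof.* By Markov's inequality and Lemma 2,
$$\Pr[\theta\in\Omega,\ F_\theta(\epsilon)\le x]\le x\,\alpha_{1/T}(\Omega).$$
So, outside probability $T^{-2}$, an instance in $\Omega$ has $1/(2k)<F_\theta(\epsilon)\le1/k$ for one of $O(\log T)$ values $k\in\{1,2,4,\dots\}$.

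For such $\theta$, the probability (2) is at most $e^{-mkF_\theta(r)}$. Let $S$ be the set formed by $k$ fresh draws from $q$. Then $|S|\le k$, and $R_S(\theta)\le\epsilon$ with probability at least $1-e^{-1/2}>1/3$. Hence (2) is at most
$$3\,\mathbb E_S\big[\mathbf 1\{R_S(\theta)\le\epsilon\}\,e^{-m|S|F_\theta(r)}\big].$$
Integrate over $\Omega$ and sum over $k$. $\square$

We will split the event in Lemma 11 into pieces $U$. On each piece, Lemma 2 and $e^{-x}\le\min\{1,1/x\}$ give
$$\mathbb E\big[\mathbf 1_Ue^{-m|S|F_\theta(r)}\big]\le\min\Big\{\mathcal P(U),\ \frac{\alpha_r(U)}{m|S|}\Big\}. \tag{4}$$

**Lemma 12.** Let $\theta\sim\mathcal N(0,I)$, and let $s(\theta)$ be the best action in a finite set $S\subseteq\mathcal A_{\rm full}$. For $0<\epsilon<\infty$,
$$\mathbb E\big[e^{-R_S/\epsilon}\|a^*(\theta)-s(\theta)\|^2\big]\le\epsilon\,\mathbb E\max_a\mu_a.$$

*Proof.* Convolve the support functions of $\mathcal A_{\rm full}$ and $S$ with the same smooth, compactly supported probability density. Call the results $h$ and $g$. They are smooth, convex and 1-Lipschitz, with bounded Hessians, and $R:=h-g\ge0$.

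Apply the Gaussian identity $\mathbb E\operatorname{div}V=\mathbb E\langle\theta,V\rangle$ to $V=e^{-R/\epsilon}\nabla R$:
$$\epsilon^{-1}\mathbb E\big[e^{-R/\epsilon}\|\nabla R\|^2\big]=\mathbb E\big[e^{-R/\epsilon}\operatorname{tr}\nabla^2R\big]-\mathbb E\big[e^{-R/\epsilon}\langle\theta,\nabla R\rangle\big].$$
By convexity of $h$ and $g$, the first term on the right is at most $\mathbb E\operatorname{tr}\nabla^2h=\mathbb E\langle\theta,\nabla h\rangle$.

Shrink the mollifier. Almost everywhere, $\nabla h\to a^*$, $\nabla g\to s$, and $\langle\theta,\nabla R\rangle\to R_S\ge0$. Dominated convergence gives the claim. $\square$

### C.3 Intrinsic dimension: part (a)

**Step 1: A modulus of continuity.** Let $\Lambda=C\sqrt{\log T}$, and let $\Omega$ be the set of $\theta$ such that
$$|\langle a-a',\theta\rangle|\le\Lambda\max\{\|a-a'\|,T^{-2}\}\quad\text{for all }a,a'\in\mathcal A_{\rm full}.$$
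We claim that $\mathcal P(\Omega^c)\le T^{-2}$ for large $C$.

For each dyadic $\delta\in[T^{-2},2]$, split $\mathcal A_{\rm full}$ into at most $L(2/\delta)^d$ sets of diameter at most $\delta$. Enlarge each set to its closed $\delta$-neighbourhood in $\mathcal A_{\rm full}$. Every pair at distance at most $\delta$ lies in one enlarged set. The oscillation of the rewards on such a set is $3\delta$-Lipschitz in $\theta$, and has mean $O(\delta)$ by Dudley's bound. Concentration and a union bound over $T^{O(1)}$ sets prove the claim.

For $r\ge1/T$, two instances in $\Omega$ are $r$-close whenever their maximizers are within distance $r/(2\Lambda)$. In particular, $\alpha_{1/T}(\Omega)\le T^{O(1)}$.

On $\Omega$ we have $Z\le2\Lambda$. Off $\Omega$, Cauchy–Schwarz gives $\mathbb E[Z\mathbf 1_{\Omega^c}]\le(\mathbb E\omega^2)^{1/2}/T$. Hence
$$G(\epsilon,m)\le O(1/T)+\int_{1/T}^{\min\{\epsilon,2\Lambda\}}\Pr[Z>r,\ \theta\in\Omega]\,dr. \tag{5}$$

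**Step 2: Splitting by distance.** Fix $S$, and fix $r$ in the range of (5). Let $D$ run through $2^i\sqrt{\bar\epsilon}$, $i\ge0$, stopping at the first value that is at least 2. Let $U_D$ be the set of $\theta\in\Omega$ with
$$R_S(\theta)\le\epsilon,\qquad D/2<\|a^*(\theta)-s(\theta)\|\le D,$$
where the lower constraint is dropped for $i=0$.

We have $\mathcal P(U_D)\le C\bar\epsilon/D^2$. This is trivial if $i=0$ or $\epsilon\ge1$. Otherwise it follows from Lemma 12 and Markov's inequality.

The maximizers of instances in $U_D$ lie in $|S|$ subsets of $\mathcal A_{\rm full}$ of diameter at most $2D$. Also $r/(2\Lambda)\le\bar\epsilon\le D$. By Step 1 and Definition 1,
$$\alpha_r(U_D)\le|S|\,L(4\Lambda D/r)^d.$$

**Step 3: Wrap up.** Bound the minimum in (4) by the geometric mean with weights $1-1/d$ and $1/d$. Up to logarithms, this gives
$$\Big(\frac{\bar\epsilon}{D^2}\Big)^{1-1/d}\frac Dr\,m^{-1/d}\le\frac{\bar\epsilon^{1/2}m^{-1/d}}r.$$
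The inequality uses $\bar\epsilon/D^2\le1$ and $d\ge2$. Sum over the $O(\log T)$ values of $D$, apply Lemma 11, and integrate in (5). $\square$

### C.4 Ambient dimension: part (b)

**Step 1: Reduction to the uniform prior on the ball.** Almost every direction has a unique maximizer, which is shared by all its positive multiples. So $q$ is the same for every rotation-invariant prior without an atom at the origin.

Let $G_\rho$ be the conditional gap for $\theta$ uniform on the sphere of radius $\rho$. Then $G_\rho(\epsilon,m)=\rho\,G_1(\epsilon/\rho,m)$. By monotonicity in $\epsilon$,
$$G_1(\epsilon,m)\le2G_{\rm ball}(\epsilon,m),\qquad G_{\rm Gauss}(\epsilon,m)\le\mathbb E\Big[\rho\,G_1\Big(\frac{\epsilon}{\min\{\rho,1\}},m\Big)\Big],$$
where $\rho$ in the second inequality is the norm of a standard Gaussian vector. The exponent $2-\gamma n/2$ lies in $[0,1]$. Hence the claimed bound passes from $G_{\rm ball}$ to $G_{\rm Gauss}$ at the cost of a factor $2\,\mathbb E\max\{\rho,1\}$.

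Assume from now on that $\mathcal P$ is uniform on the unit ball $\Omega$, and that $\epsilon\le2$. Lemma 3(i) gives $\alpha_{1/T}(\Omega)\le T^{O(1)}$.

**Step 2: Convex cells.** Fix $S$. For $s\in S$, let
$$P_s=\{\theta\in\Omega:\ s\text{ is a best action in }S,\ \Delta_\theta(s)\le\epsilon\}.$$
These sets are compact and convex, and each contains the origin. They cover $\{\theta\in\Omega:R_S\le\epsilon\}$ and overlap only in null sets. Discard those of volume zero. For $\theta\in P_s$, put
$$b=a^*(\theta)-s,\qquad D_s(\theta)=\max_{z\in P_s}|\langle b,z\rangle|\le2.$$
The vector $b$ is a subgradient at $\theta$ of the convex function $\theta\mapsto\Delta_\theta(s)$. This function takes values in $[0,\epsilon]$ on $P_s$.

Let $o$ be the centroid of $P_s$, let $\lambda\in(0,1)$, and suppose $\theta\in(1-\lambda)P_s+\lambda o$. For every $z\in P_s$, the point $\theta+\lambda(z-o)$ lies in $P_s$. Therefore $\langle b,z-o\rangle\le\epsilon/\lambda$. Applying this to $o-(z-o)/n$ gives $\langle b,z-o\rangle\ge-n\epsilon/\lambda$. Since $0\in P_s$, it follows that $D_s(\theta)\le(n+1)\epsilon/\lambda$.

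The shrunken cell holds at least a fraction $1-n\lambda$ of the volume of $P_s$. Thus, for all $x>0$,
$$\mathcal P\{\theta\in P_s:D_s(\theta)>x\}\le n(n+1)\frac\epsilon x\,\mathcal P(P_s). \tag{6}$$

**Step 3: Wrap up.** Fix $r\in[1/T,\epsilon)$. Let $D$ run through $2^i\epsilon$, $i\ge0$, stopping at the first value that is at least 2. Put
$$U_D=\bigcup_s\{\theta\in P_s:D/2<D_s(\theta)\le D\},$$
again dropping the lower constraint for $i=0$.

By (6), $\mathcal P(U_D)\le C\epsilon/D$. Applying Lemma 3(ii) within each cell, with $b_i=a^*(\theta_i)-s$, gives
$$\alpha_r(U_D)\lesssim|S|\,(\epsilon/D)^{1/2}(D/r)^{(n-1)/2}.$$
Take the geometric mean in (4) with weights $1-\gamma$ and $\gamma$. Up to logarithms, the result is
$$\epsilon^{1-\gamma/2}\,D^{\gamma n/2-1}\,r^{-\gamma(n-1)/2}\,m^{-\gamma}.$$
The power of $D$ is $O(1)$, since $D\le4$ and $\gamma\ge2/n$.

Sum over $D$, apply Lemma 11, and integrate over $r\in[1/T,\epsilon]$. Because $\gamma(n-1)/2\le1$, we obtain $G(\epsilon,m)\lesssim\epsilon^{2-\gamma n/2}m^{-\gamma}+1/T$. $\square$

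## D. Proof of Theorem 6

**Lemma 13.** Let $k\ge1$ be an integer. Suppose every fixed action $a$ satisfies
$$\Pr[\Delta_\theta(a)\le r]\le\frac1{4k},\qquad\Pr[\Delta_\theta(a)\le c_0]\le\frac18.$$
Then every subset scheme has $\mathrm{BR}_T\ge\frac12\min\{rT,c_0k/2\}$. If $q$ is atomless, or uniform on a finite set, the same holds for every list scheme.

*Proof.* Condition on $S$. Given $\theta$, the history and the identities of the arms already pulled, an unused label is uniform among the remaining actions.

Order $S$ by time of first pull, continuing after round $T$ with the smallest unused label. This ordering is uniformly random for every $\theta$, so it is independent of $\theta$.

Consider its first $\min\{k,|S|\}$ actions. With probability at least $3/4$, none has gap at most $r$. By Markov's inequality, with probability at least $3/4$, at most $k/2$ of them have gap at most $c_0$. Suppose both events occur. If the policy pulls at most $k$ distinct actions, it loses at least $rT$. Otherwise it loses at least $c_0k/2$.

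For a list scheme, condition on which positions coincide and on the set of distinct entries. Under either assumption on $q$, all assignments of these entries to the classes of positions are equally likely. The scheme is then a subset scheme. $\square$

**Part (b): The sphere.** With $u=\theta/\|\theta\|$, we have $\Delta_\theta(a)=\|\theta\|\,\|a-u\|^2/2$. A spherical cap of radius $x$ has measure at most $Cx^{n-1}$, and $\mathbb E\|\theta\|^{-(n-1)/2}<\infty$. Hence
$$\Pr[\Delta_\theta(a)\le r]\le Cr^{(n-1)/2}\qquad\text{for all }r>0. \tag{7}$$
The measure $q$ is atomless. Apply Lemma 13 with $r=T^{-2/(n+1)}$, $k=\lfloor r^{-(n-1)/2}/(4C)\rfloor$ and a small constant $c_0$.

**Part (a): The hierarchy.** Take a binary tree of depth $H\ge5$, with an orthonormal vector $e_v$ for each non-root vertex $v$. Put
$$\kappa=(2^{2/d}-1)^{1/2},\qquad\sigma_l=\kappa2^{-l/d}.$$
The leaf with path $v_1,\dots,v_H$ is the action $\sum_l\sigma_le_{v_l}$, whose norm is at most 1. By symmetry, $q$ is uniform on the leaves.

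*The family lies in $\mathcal G(d,L)$.* Two distinct leaves whose last common ancestor has depth $l$ are at distance between $\sqrt2\sigma_{l+1}$ and $\sqrt2\,2^{-l/d}$. Consider a set of at least two leaves with diameter at most $R$. If its last common ancestor has depth $l$, then $2^{-l}\le2(R/(\sqrt2\kappa))^d$.

Let $l'\ge l$ be the least integer with $\sqrt2\,2^{-l'/d}\le r$. Split the set according to ancestors at depth $\min\{l',H\}$. The parts have diameter at most $r$. If $l'=l$, there is one part. Otherwise $2^{l'}\le2(\sqrt2/r)^d$, so there are at most $2^{l'-l}\le4\kappa^{-d}(R/r)^d$ parts.

*Near-optimality is rare.* Fix a leaf $a$ and its ancestor $v$ at depth $l\ge2$. Put $t=1/\sqrt l$ and $r_l=t\sigma_l/2$. Let $E$ be the set of instances whose maximizer lies in the subtree of $v$, so that $\mathcal P(E)=2^{-l}$.

Adding $te_v$ to $\theta$ raises every reward in that subtree by $2r_l$ and changes no other reward. Thus $\Delta_\theta(a)\le r_l$ implies $\theta+te_v\in E$. By Hölder's inequality with exponents $l/(l-1)$ and $l$,
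$$\Pr[\Delta_\theta(a)\le r_l]\le\mathbb E\big[\mathbf 1_E\,e^{t\langle\theta,e_v\rangle-t^2/2}\big]\le2^{1-l}e^{(l-1)t^2/2}\le2^{2-l}. \tag{8}$$

Lemma 13 now applies with $c_0=r_5$, $r=r_H$ and $k=2^{H-4}$. It gives
$$\mathrm{BR}_T\ge c\min\{T2^{-H/d}/\sqrt H,\ 2^H\}.$$
Choose $H$ with $2^H\asymp T^{d/(d+1)}$. $\square$

## E. Proof of Theorem 8

**Step 1: Changing one arm.** Consider two environments that differ only in the mean of arm $i$, by at most $\delta$. Let $p,p'$ be the densities of the history under a fixed policy, and let $N_i\le T$ count the pulls of arm $i$. Since $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$, the divergence bounds give
$$\mathbb E'N_i\le2\,\mathbb EN_i+2T\,\mathrm{KL}(p\|p')\le(2+T\delta^2)\,\mathbb EN_i. \tag{9}$$

Call an action *good* for $\theta^x_u$ if its gap is at most $\eta$. Only rim actions can be good. For fixed $v$ and uniform $u$, let
$$\pi:=\Pr[\|u-v\|^2/4\le\eta]\le C\eta^{(n-2)/2}.$$
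Since $\eta=c_nT^{-2/(n+2)}$ and $n\ge3$, a small enough $c_n$ ensures
$$\pi(2+16T\eta^2)\le1/8. \tag{10}$$

**Step 2: Subset schemes.** Condition on $S$, and let $M$ be the number of its rim actions.

Suppose $M\pi\le1/2$. Given an instance of type $\theta^x_u$, the set $S$ contains no good action with probability at least $1/2$. Hence $\mathrm{BR}_T\ge\eta T/6$.

Suppose instead that $M\pi>1/2$, and condition on the instance $\theta^z$. If $z\notin S$, every pull costs at least $\eta$. If $z\in S$, condition also on the labels of the tip actions. The label of $z$ is then uniform among the other $M+1$ labels. It has mean $\eta$, and the remaining $M$ labels have mean 0.

Compare with the environment in which all these $M+1$ means are 0. Averaging (9) over the label of $z$, and using (10), the expected number of pulls of $z$ is at most
$$\frac{(2+T\eta^2)T}{M+1}\le2\pi(2+T\eta^2)T\le T/4.$$
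Every other pull costs at least $\eta$, and $\theta^z$ has probability $1/3$. Hence $\mathrm{BR}_T\ge\eta T/4$.

**Step 3: List schemes.** Condition on an instance $\theta^x_u$ and on the positions of $z$ in the list. Almost surely, these positions account for all coincidences. The other entries are independent. Each is good with probability $\pi/2$ and is a tip action with probability $1/2$.

Fix one such position $i$, together with all the other entries. The mean of any good action and the mean of any tip action differ by at most $4\eta$. So (9) compares the two environments, with $\delta=4\eta$. Averaging over the good action, the tip action and the other entries gives
$$\mathbb E\big[N_i\mathbf 1\{a_i\text{ is good}\}\big]\le\pi(2+16T\eta^2)\,\mathbb E\big[N_i\mathbf 1\{a_i\text{ is a tip action}\}\big].$$
Sum over $i$ and use (10). Good actions are pulled at most $T/8$ times in expectation, so $\mathrm{BR}_T\ge7\eta T/24$.

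In every case, $\mathrm{BR}_T\ge\eta T/6=c\,T^{n/(n+2)}$. $\square$
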